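\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,framed,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\begin{document}
\title{A Short Convergence Proof for the Parallel Augmented Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given for the convergence theorems of Xu, Xie and Zhang
on the parallel augmented subspace method for elliptic eigenvalue problems. The proof rests on
one residual of the discrete solution operator in $L^2$. This residual controls both the angle
between two eigenfunctions and the difference of their lengths, and hence their $L^2$ distance.
The other estimates required by the method then follow from two algebraic identities, so that
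no spectral estimate in the energy norm is needed. The theorems are obtained with their original
hypotheses and constants, for inexact linear solves and for eigenvalues which need not be the smallest.
\end{abstract}

\section{Introduction}
When many eigenpairs of a discretized elliptic operator are wanted, block eigensolvers such as
LOBPCG \cite{Knyazev} have to orthogonalize long vectors, and this limits their parallel efficiency.
The multilevel correction method \cite{LinXie,Xie} works instead with linear problems on the fine meshes
and with small eigenvalue problems on a coarse space augmented by fine functions.
Xu, Xie and Zhang \cite{XXZ} use it to compute each eigenpair on its own process.
Their main results are a contraction estimate for one correction step and the resulting algebraic and
total error estimates for the multilevel scheme \cite[Theorems 3.1--3.3]{XXZ}.

The difficult part of that analysis is quoted from Xie, Zhang and Owhadi \cite[Lemmas 3.3 and 3.4]{XZO}.
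The first of these lemmas, see also \cite[Theorem 3.1]{HHXYY}, expands the finite element projection
of an eigenfunction in the discrete eigenfunctions and estimates the expansion twice, in the energy norm
and in $L^2$. It concerns a spectral projection, whereas the algorithm produces a normalized
eigenfunction, so the second lemma is needed to supply three further estimates for the latter.
The nonnested method of \cite{DXZZ} relies on the same results. Dang, Wang, Xie and Zhou \cite{DWXZ}
obtain a better rate and avoid the normalization by stating their results for spectral projections,
but they assume exact linear solves and again start from \cite[Lemma 3.3]{XZO}.

This paper proves the three theorems of \cite{XXZ} without these lemmas. The simplification comes from
a property of the normalization used by the algorithm: if an eigenfunction has energy norm one, then its
squared $L^2$ length is $1/\lambda$. This has two consequences. First, the $L^2$ residual which bounds
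the angle between two eigenfunctions also bounds the difference of their lengths, since it bounds
the difference of their eigenvalues. The law of cosines then gives the $L^2$ error of the normalized
eigenfunction directly. Second, $\lambda u=u/\|u\|_{L^2}^2$ is the inversion of $u$ in the unit sphere.
Hence the error of $\lambda u$, which drives the correction step, is an exact multiple of the $L^2$
error of $u$. The energy estimate follows from it in one line.

The ingredients are classical, and only the way they are combined is claimed as new.
The residual identity is an operator form of \cite[Lemma 6.4]{StrangFix}, and comparing the $L^2$ error
with that of the finite element projection also goes back to that book. The two bounds drawn from the
residual are the usual eigenvalue bound and $\sin\theta$ bound \cite{DavisKahan,Parlett}.
The second equality of Lemma \ref{Lem_Identity} is the Rayleigh quotient expansion \cite{BabuskaOsborn},
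and a relative of the first, for $L^2$-normalized eigenfunctions, is used in adaptive
analysis \cite{CarstensenGedicke}. The lower bound in Lemma \ref{Lem_Location} is known \cite{Liu}.
The triangle inequalities of Section \ref{Sec_Method} follow \cite{XXZ}.
Everything we use is proved below, except for the spectral theorem and the min-max principle.

The paper is arranged as follows. Section \ref{Sec_FEM} fixes the notation and proves the estimate for
a single eigenpair. Section \ref{Sec_Method} recalls the method and deduces the three theorems.
The last section contains some concluding remarks.

\section{Finite element method for eigenvalue problem}\label{Sec_FEM}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\mathcal A$ be a symmetric, bounded
and uniformly positive definite matrix function. Put $V=H_0^1(\Omega)$ and
\[
a(w,v)=\int_\Omega\mathcal A\nabla w\cdot\nabla v\,dx,\qquad b(w,v)=\int_\Omega wv\,dx,
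\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. In what follows, $W$ is a finite dimensional subspace of $V$, and
$X$ is either such a subspace or $V$ itself. An \emph{eigenpair on $X$} is a pair
$(\lambda_X,u_X)\in\mathbb R\times X$ such that
\begin{equation}\label{Eigenproblem}
a(u_X,u_X)=1,\qquad a(u_X,v)=\lambda_X b(u_X,v)\quad\forall v\in X.
\end{equation}
We write $\mu_X=1/\lambda_X$, so that $\|u_X\|_b^2=\mu_X$. The eigenvalues on $X$, with multiplicity,
are $\lambda_{1,X}\le\lambda_{2,X}\le\cdots$, and $\mu_{j,X}=1/\lambda_{j,X}$.
The subscript $X$ is dropped when $X=V$.

Let $\mathcal P_X$ be the $a$-orthogonal projection onto $X$ and let $\delta(v,X)=\|v-\mathcal P_Xv\|_a$.
The solution operator $T_X:L^2(\Omega)\to X$ is defined by $a(T_Xf,v)=b(f,v)$ for all $v\in X$, and $T=T_V$.
It is compact, and it is selfadjoint on $L^2(\Omega)$ because $b(T_Xf,g)=a(T_Xf,T_Xg)$.
Its nonzero eigenvalues are the $\mu_{j,X}$. The definition and the inequality
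$\|v\|_b\le\|v\|_a/\sqrt{\lambda_1}$ give
\begin{equation}\label{Solution_Operator}
\|T_Xf\|_a\le\frac{\|f\|_b}{\sqrt{\lambda_1}},\qquad\qquad
T_W(\lambda_Xu_X)=\mathcal P_Wu_X\quad\text{if } W\subset X.
\end{equation}
We fix a coarse finite element space $V_H\subset V$ and set
\[
\eta=\eta(V_H)=\sup_{\|f\|_b=1}\delta(Tf,V_H).
\]
If $\rho\in V$ is $a$-orthogonal to $V_H$, then $\|\rho\|_b^2=a(T\rho-\mathcal P_{V_H}T\rho,\rho)$,
which gives the duality estimate
\begin{equation}\label{Duality}
\|\rho\|_b\le\eta\|\rho\|_a.
\end{equation}

Fix an index $i\le\dim V_H$, let $(\lambda,u)$ be an $i$-th eigenpair on $V$, and put $\mu=1/\lambda$.
For a gap parameter $\delta_\lambda>0$, the constants of \cite{XXZ} are
\begin{equation}\label{Constants}
\bar C_\lambda=2\lambda\kappa+\lambda_{i,V_H}\sqrt{1+\frac{\eta^2}{\lambda_1\delta_\lambda^2}},\qquad
\bar D_\lambda=\frac{\bar C_\lambda}{\sqrt{\lambda_1}},\qquad\text{where}\quad
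\kappa=1+\frac1{\lambda_1\delta_\lambda}.
\end{equation}
We assume throughout that $\bar D_\lambda\eta<1$. This is implicit in \cite{XXZ}, whose bounds
contain the factor $1/(1-\bar D_\lambda\eta)$.

\begin{lemma}\label{Lem_Identity}
Let $(\lambda_X,u_X)$ be an eigenpair on $X$, and let $w\in X$ with $\|w\|_a=1$ and $\lambda_w=1/\|w\|_b^2$. Then
\begin{equation}\label{Identity}
\|\lambda_Xu_X-\lambda_ww\|_b^2=\lambda_X\lambda_w\|u_X-w\|_b^2=\lambda_w\|u_X-w\|_a^2-(\lambda_w-\lambda_X).
\end{equation}
In particular, $\lambda_w-\lambda_X\le\lambda_w\|u_X-w\|_a^2$.
\end{lemma}
\begin{proof}
Since $a(u_X,w)=\lambda_Xb(u_X,w)$, each of the three expressions equals $\lambda_X+\lambda_w-2\lambda_wa(u_X,w)$.
\end{proof}

\begin{lemma}\label{Lem_Location}
We have $\eta^2<\min\{\mu/9,\delta_\lambda\}$. If $V_H\subset W\subset X$, then
\begin{equation}\label{Location}
\mu-\eta^2\le\mu_{i,W}\le\mu_{i,X}\le\mu.
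\end{equation}
\end{lemma}
\begin{proof}
The min-max principle gives $\mu_{i,V_H}\le\mu_{i,W}\le\mu_{i,X}\le\mu$. It also gives
$\mu\le\mu_{i,V_H}+\eta^2$, because $b(Tf-T_{V_H}f,f)=\delta(Tf,V_H)^2\le\eta^2\|f\|_b^2$.
From $\lambda_{i,V_H}\ge\lambda\ge\lambda_1$ we get $1>\bar D_\lambda\eta\ge(2\kappa+1)\sqrt\lambda\,\eta$.
Thus $\eta^2<\mu/(2\kappa+1)^2$, and it remains to note that $\kappa\ge\max\{1,\mu/\delta_\lambda\}$.
\end{proof}

Let $V_H\subset W\subset X$ and let $(\lambda_X,u_X)$ be an $i$-th eigenpair on $X$. We say that an
eigenpair $(\lambda_W,u_W)$ on $W$ \emph{matches} $(\lambda_X,u_X)$ if all the other eigenvalues on $W$,
counted with multiplicity, satisfy
\begin{equation}\label{Gap}
|\mu_{j,W}-\mu_X|\ge\delta_\lambda.
\end{equation}
This is the gap condition of \cite[Section 2]{XXZ}. The next lemma is the core of the paper.

\begin{lemma}\label{Lem_Main}
Suppose that $(\lambda_W,u_W)$ matches $(\lambda_X,u_X)$, with the sign chosen so that $a(u_X,u_W)\ge0$.
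Then $\lambda_W=\lambda_{i,W}$ and
\begin{align}
\|u_X-u_W\|_b&\le2\kappa\eta\,\delta(u_X,W),\label{Est_b}\\
\|\lambda_Xu_X-\lambda_Wu_W\|_b&\le2\lambda\kappa\eta\,\delta(u_X,W)\le\bar C_\lambda\eta\,\|u_X-u_W\|_a,\label{Est_Lambda}\\
\|u_X-u_W\|_a&\le(1+\bar D_\lambda\eta)\,\delta(u_X,W)\le\frac{\delta(u_X,W)}{1-\bar D_\lambda\eta}.\label{Est_a}
\end{align}
\end{lemma}
\begin{proof}
Let $\rho=u_X-\mathcal P_Wu_X$, so that $\|\rho\|_a=\delta(u_X,W)\le\|u_X-u_W\|_a$. By (\ref{Solution_Operator}),
\begin{equation}\label{Residual}
(\mu_X-T_W)u_X=\mu_X\rho.
\end{equation}
Lemma \ref{Lem_Location} gives $0\le\mu_X-\mu_{i,W}<\delta_\lambda$, so (\ref{Gap}) forces $\mu_W=\mu_{i,W}$.
On the $b$-orthogonal complement of $u_W$, the spectrum of $T_W$ consists of $0$ and the other $\mu_{j,W}$.
Its distance from $\mu_X$ is therefore at least $\min\{\mu_X,\delta_\lambda\}$, and this number is at least
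$\mu_X-\mu_W$ and at least $\mu_X/\kappa$.

Put $s=\|u_X\|_b=\sqrt{\mu_X}$ and $t=\|u_W\|_b=\sqrt{\mu_W}\le s$. Let $\varphi$ be the $b$-angle between
$u_X$ and $u_W$. It is at most $\pi/2$, since $b(u_X,u_W)=\mu_Xa(u_X,u_W)\ge0$.
Apply the spectral theorem to (\ref{Residual}), first on the whole space and then on the complement
of $u_W$. This gives $(s^2-t^2)s\le s^2\|\rho\|_b$ and $(s^2/\kappa)\,s\sin\varphi\le s^2\|\rho\|_b$, whence
\[
s-t\le\|\rho\|_b,\qquad s\sin\varphi\le\kappa\|\rho\|_b.
\]
By the law of cosines, $1-\cos\varphi\le\sin^2\varphi$ and (\ref{Duality}),
\[
\|u_X-u_W\|_b^2=(s-t)^2+2st(1-\cos\varphi)\le(1+2\kappa^2)\|\rho\|_b^2\le3\kappa^2\eta^2\|\rho\|_a^2.
\]
This proves (\ref{Est_b}), even with $\sqrt3$ in place of $2$. By (\ref{Identity}), the left side of
(\ref{Est_Lambda}) equals $\sqrt{\lambda_X\lambda_W}\,\|u_X-u_W\|_b$.
Lemma \ref{Lem_Location} gives $\lambda_X\le\lambda_W\le\frac98\lambda$, and $\frac98\sqrt3<2$,
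so (\ref{Est_Lambda}) follows. Finally, (\ref{Solution_Operator}) shows that
\[
u_X-u_W=\rho+T_W(\lambda_Xu_X-\lambda_Wu_W),
\]
and that the last term has energy norm at most $2\lambda\kappa\eta\|\rho\|_a/\sqrt{\lambda_1}\le\bar D_\lambda\eta\|\rho\|_a$.
This is (\ref{Est_a}).
\end{proof}

\section{Parallel augmented subspace method}\label{Sec_Method}
Consider finite element spaces $V_H\subset V_{h_1}\subset\cdots\subset V_{h_n}\subset V$, where $n\ge2$,
and let $(\bar\lambda_{h_k},\bar u_{h_k})$ be an $i$-th eigenpair on $V_{h_k}$.
For the multilevel scheme we assume, with the refinement index $\beta>1$, that
\begin{equation}\label{Refinement}
\delta(u,V_{h_{k-1}})\le\beta\,\delta(u,V_{h_k}),\qquad k=2,\dots,n.
\end{equation}
In \cite[Proposition 3.1]{XXZ} this relation is taken to hold with equality.
The processes of the parallel method treat different indices $i$ and do not interact after the
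initial step. It is thus enough to study one of them, and we omit $i$ from the iterates.

We keep the standing assumptions of \cite{XXZ}, made there after Lemma 2.2 and before Theorem 3.1.
They say that the computed eigenpairs are the ones closest to the target, and that $\delta_\lambda$ is a
uniform lower bound for the gaps. We use them in the following form.
\begin{quote}
\textbf{(A)} Each $(\bar\lambda_{h_k},\bar u_{h_k})$ matches $(\lambda,u)$. Each eigenpair which is
computed on level $k$, or passed to level $k$ by Algorithm 2, matches $(\bar\lambda_{h_k},\bar u_{h_k})$.
\end{quote}
Signs are chosen so that $a(u,\bar u_{h_k})\ge0$, and so that $a(\bar u_{h_k},w)\ge0$ for each
eigenfunction $w$ computed on level $k$.

\subsection{One correction step}
\begin{framed}
\noindent\textbf{Algorithm 1} (one correction step \cite{XXZ}).
The input is $(\lambda_{h_k}^{(\ell)},u_{h_k}^{(\ell)})\in\mathbb R\times V_{h_k}$.
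\begin{enumerate}
\item Let $\widehat u=T_{V_{h_k}}(\lambda_{h_k}^{(\ell)}u_{h_k}^{(\ell)})$. Compute, for instance by multigrid,
an approximation $\widetilde u\in V_{h_k}$ with
\begin{equation}\label{Contraction}
\|\widehat u-\widetilde u\|_a\le\theta\|\widehat u-u_{h_k}^{(\ell)}\|_a,
\end{equation}
where $0\le\theta<1$ does not depend on $k$ or $\ell$.
\item Among the eigenpairs on $V_{H,h_k}=V_H+\operatorname{span}\{\widetilde u\}$, return as
$(\lambda_{h_k}^{(\ell+1)},u_{h_k}^{(\ell+1)})$ the one whose eigenfunction has the largest component
along $\widetilde u$.
\end{enumerate}
\end{framed}

\begin{theorem}[{\cite[Theorem 3.1]{XXZ}}]\label{Thm_Step}
Assume {\rm(A)}, and suppose that the input of Algorithm 1 satisfies
\begin{equation}\label{Input}
\|\bar\lambda_{h_k}\bar u_{h_k}-\lambda_{h_k}^{(\ell)}u_{h_k}^{(\ell)}\|_b
\le C_1\eta\|\bar u_{h_k}-u_{h_k}^{(\ell)}\|_a
\end{equation}
with a constant $C_1$. Then the output satisfies
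\begin{align}
\|\bar u_{h_k}-u_{h_k}^{(\ell+1)}\|_a&\le\gamma\|\bar u_{h_k}-u_{h_k}^{(\ell)}\|_a,\label{Step_a}\\
\|\bar\lambda_{h_k}\bar u_{h_k}-\lambda_{h_k}^{(\ell+1)}u_{h_k}^{(\ell+1)}\|_b
&\le\bar C_\lambda\eta\|\bar u_{h_k}-u_{h_k}^{(\ell+1)}\|_a,\label{Step_b}
\end{align}
where
\begin{equation}\label{Gamma}
\gamma=\frac1{1-\bar D_\lambda\eta}\Big(\theta+(1+\theta)\frac{C_1}{\sqrt{\lambda_1}}\eta\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $e=\|\bar u_{h_k}-u_{h_k}^{(\ell)}\|_a$. Since
$\bar u_{h_k}-\widehat u=T_{V_{h_k}}(\bar\lambda_{h_k}\bar u_{h_k}-\lambda_{h_k}^{(\ell)}u_{h_k}^{(\ell)})$,
(\ref{Solution_Operator}) and (\ref{Input}) give $\|\bar u_{h_k}-\widehat u\|_a\le C_1\eta e/\sqrt{\lambda_1}$.
By (\ref{Contraction}) and the triangle inequality,
\[
\delta(\bar u_{h_k},V_{H,h_k})\le\|\bar u_{h_k}-\widetilde u\|_a
\le(1+\theta)\|\bar u_{h_k}-\widehat u\|_a+\theta e\le(1-\bar D_\lambda\eta)\gamma e.
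\]
Now (\ref{Step_a}) and (\ref{Step_b}) are (\ref{Est_a}) and (\ref{Est_Lambda}) for $X=V_{h_k}$ and $W=V_{H,h_k}$.
\end{proof}

\subsection{Parallel multilevel scheme}
\begin{framed}
\noindent\textbf{Algorithm 2} (the scheme of \cite{XXZ} on the $i$-th process).
Integers $\varpi,\varpi_n\ge1$ are given.
\begin{enumerate}
\item Set $(\lambda_{h_1},u_{h_1})=(\bar\lambda_{h_1},\bar u_{h_1})$.
\item For $k=2,\dots,n$, start from $(\lambda_{h_k}^{(0)},u_{h_k}^{(0)})=(\lambda_{h_{k-1}},u_{h_{k-1}})$.
Apply Algorithm 1 on $V_{h_k}$ $\varpi$ times if $k<n$, and $\varpi_n$ times if $k=n$.
Call the result $(\lambda_{h_k},u_{h_k})$.
\end{enumerate}
\end{framed}
From now on $\gamma$ denotes the constant (\ref{Gamma}) with $C_1=\bar C_\lambda$, as in \cite{XXZ}.

\begin{theorem}[{\cite[Theorem 3.2]{XXZ}}]\label{Thm_Algebraic}
Assume {\rm(A)}, {\rm(\ref{Refinement})} and $q:=\gamma^\varpi\beta<1$. Then the result of Algorithm 2 satisfies
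\begin{align}
\|\bar u_{h_n}-u_{h_n}\|_a&\le\frac{2\beta\gamma^{\varpi_n}}{1-\bar D_\lambda\eta}
\Big(1+\frac q{1-q}\Big)\delta(u,V_{h_n}),\label{Alg_a}\\
\|\bar u_{h_n}-u_{h_n}\|_b&\le2\kappa\eta\|\bar u_{h_n}-u_{h_n}\|_a,\label{Alg_b}\\
|\bar\lambda_{h_n}-\lambda_{h_n}|&\le\lambda_{h_n}\|\bar u_{h_n}-u_{h_n}\|_a^2.\label{Alg_Lambda}
\end{align}
\end{theorem}
\begin{proof}
Write $L=1/(1-\bar D_\lambda\eta)$, $\delta_k=\delta(u,V_{h_k})$, $e_k=\|\bar u_{h_k}-u_{h_k}\|_a$ and
$d_k=\|\bar u_{h_k}-u_{h_{k-1}}\|_a$.
Every iterate on level $k$, including the initial one, is an eigenpair on a space between $V_H$ and $V_{h_k}$.
So (\ref{Est_Lambda}) gives (\ref{Input}) with $C_1=\bar C_\lambda$.
(If $a(\bar u_{h_k},u_{h_k}^{(0)})<0$, first reverse the signs of $u_{h_k}^{(0)}$, $\widehat u$ and $\widetilde u$.
This preserves (\ref{Contraction}) and $V_{H,h_k}$, and decreases the initial error.)
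Theorem \ref{Thm_Step} thus yields $e_k\le\gamma^\varpi d_k$ for $2\le k<n$, and $e_n\le\gamma^{\varpi_n}d_n$.

By (\ref{Est_a}) with $X=V$ we have $\|u-\bar u_{h_k}\|_a\le L\delta_k$, so that $d_k\le2L\delta_{k-1}+e_{k-1}$.
We claim that
\[
d_k\le\frac{2L}{1-q}\,\delta_{k-1},\qquad k=2,\dots,n.
\]
This holds for $k=2$ because $e_1=0$. If it holds for $k-1$, then (\ref{Refinement}) gives
$e_{k-1}\le2L\delta_{k-1}\,q/(1-q)$, and the claim for $k$ follows from $1+q/(1-q)=1/(1-q)$.
The case $k=n$ and $\delta_{n-1}\le\beta\delta_n$ prove (\ref{Alg_a}).

The estimate (\ref{Alg_b}) follows from (\ref{Est_b}). By Lemma \ref{Lem_Main}, $\lambda_{h_n}$ is the
$i$-th eigenvalue on a subspace of $V_{h_n}$. Hence $\lambda\le\bar\lambda_{h_n}\le\lambda_{h_n}$, and
Lemma \ref{Lem_Identity} gives (\ref{Alg_Lambda}).
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3]{XXZ}}]\label{Thm_Total}
Under the hypotheses of Theorem \ref{Thm_Algebraic}, let
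\[
R=\frac1{1-\bar D_\lambda\eta}\left(1+2\beta\gamma^{\varpi_n}\Big(1+\frac q{1-q}\Big)\right)\delta(u,V_{h_n}).
\]
Then
\[
\|u-u_{h_n}\|_a\le R,\qquad\|u-u_{h_n}\|_b\le2\kappa\eta R,\qquad|\lambda-\lambda_{h_n}|\le\lambda_{h_n}R^2.
\]
\end{theorem}
\begin{proof}
By (\ref{Est_a}) and (\ref{Alg_a}), $\|u-\bar u_{h_n}\|_a+\|\bar u_{h_n}-u_{h_n}\|_a\le R$, which gives the
first bound. By (\ref{Est_b}), each of these two differences has $b$-norm at most $2\kappa\eta$ times its
$a$-norm, which gives the second. The third follows from the first, $\lambda\le\lambda_{h_n}$ and
Lemma \ref{Lem_Identity} with $X=V$.
\end{proof}

The proof of the three theorems is now complete. The following two remarks are not needed for it.

\begin{remark}
The gap in (A) can be read off from the exact spectrum. Suppose that $g=\min_{j\ne i}|\mu_j-\mu|>\eta^2$.
The proof of (\ref{Location}) gives $\mu_{j,W}\ge\mu_j-\eta^2$ for $j\le i$, and $\mu_{j,W}\le\mu_j$ for all $j$.
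So for all $V_H\subset W\subset X$, the $i$-th eigenpair on $W$ matches the $i$-th eigenpair on $X$ with
$\delta_\lambda=g-\eta^2$. With this choice, (A) only asks that step 2 of Algorithm 1 return the $i$-th eigenpair.
As in \cite{XXZ}, this is a hypothesis of the theorems.
\end{remark}

\begin{remark}
Lemma \ref{Lem_Main} also gives the order $\eta^2$ found in \cite{DWXZ} for $\theta=0$, and it allows inexact solves.
In Algorithm 2, let $W_\ell$ be the space on which $u_{h_k}^{(\ell)}$ was computed, and let
$\varepsilon_\ell=\delta(\bar u_{h_k},W_\ell)$. With signs as above and
$r=\bar\lambda_{h_k}\bar u_{h_k}-\lambda_{h_k}^{(\ell)}u_{h_k}^{(\ell)}$, we have
$\bar u_{h_k}-\widehat u=\mathcal P_{V_{h_k}}Tr$. So (\ref{Est_Lambda}) gives
\[
\delta(\bar u_{h_k}-\widehat u,V_H)\le\delta(Tr,V_H)\le\eta\|r\|_b\le2\lambda\kappa\eta^2\varepsilon_\ell.
\]
Since $\mathcal P_{W_\ell}\widehat u=u_{h_k}^{(\ell)}$, it follows that
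$\|\widehat u-u_{h_k}^{(\ell)}\|_a=\delta(\widehat u,W_\ell)\le(1+2\lambda\kappa\eta^2)\varepsilon_\ell$. Therefore
\[
\varepsilon_{\ell+1}\le\delta(\bar u_{h_k}-\widehat u,V_H)+\|\widehat u-\widetilde u\|_a
\le\big(\theta+2(1+\theta)\lambda\kappa\eta^2\big)\varepsilon_\ell.
\]
\end{remark}

\section{Concluding remarks}
The convergence theory of the parallel augmented subspace method has been reduced to the residual
identity (\ref{Residual}) and the inversion identity (\ref{Identity}). The proof shows in addition that
the second term of $\bar C_\lambda$ can be dropped from all the bounds once $\bar D_\lambda\eta<1$,
because (\ref{Est_Lambda}) holds with $2\lambda\kappa$. No regularity of the eigenfunctions has been used.
When $\delta(u,V_{h_n})=O(h_n)$, as for linear elements with smooth coefficients on a convex domain,
Theorem \ref{Thm_Total} gives the orders $h_n$ in the energy norm and $h_n^2$ for the eigenvalue.
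The algorithms are unchanged, so the work estimate and the numerical results of \cite{XXZ} are not affected.

\end{document}
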